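# Landing with a Cache: Optimal Use of Memory on the Random Generalized Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth minimization subject to $X^\top BX=I_p$ when the $n\times n$ matrix $B$ is seen only through a stream of unbiased samples. The landing method of Vary, Ablin, Gao and Absil finds an $e$-critical point from $\tilde{\mathcal O}(e^{-4})$ samples, provided that its iterates never leave a safe region. Recent methods for stochastic constraints need $\mathcal O(e^{-3})$. We give a landing method that stores $m$ randomly selected directions and needs $\mathcal O(e^{-2}\log(1+m)+e^{-3}/m)$ samples of $B$. It makes one pass over the samples, uses no matrix factorization, and requires no assumption on its iterates. With $m\approx1/e$, the squared residual after $N$ samples is $\mathcal O(\log N/N)$ instead of $\mathcal O(\log N/\sqrt N)$. We also show that, in high dimension, every algorithm with $nm$ bits of memory needs $\Omega(e^{-2}+e^{-3}/m)$ samples, even with exact gradients of the objective. This determines the trade-off between samples and memory up to logarithmic factors.

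## 1. Introduction

Generalized eigenvalue problems, canonical correlation analysis and independent component analysis all impose orthogonality with respect to a covariance matrix. They lead to the problem

$$
\min_{X\in\mathbb R^{n\times p}} f(X)=\mathbb E[f_\xi(X)]\quad\text{s.t.}\quad h(X):=X^\top BX-I_p=0,\qquad B=\mathbb E[B_\zeta]\succ0. \tag{1}
$$

Following Vary et al. (2024), we measure criticality by

$$
\mathcal R(X)^2=\|\Psi(X)\|^2+\|h(X)\|^2,\qquad \Psi(X)=2\,\mathrm{skew}(\nabla f(X)X^\top B)BX .
$$

We call $X$ *$e$-critical* if $\mathcal R(X)\le e$.

The main theorem of Vary et al. (2024, Theorem 2.9) bounds both terms of $\mathcal R^2$ in expectation by $\mathcal O(\log K/\sqrt K)$ after $K$ stochastic landing steps. It assumes that, almost surely, the path of the iterates stays in the *safe region* $\{\|h\|\le\varepsilon\}$. The method is attractive because its memory is linear in $n$. At the other extreme, one can store an $n\times n$ sample mean, and then $\mathcal O(e^{-2})$ samples suffice. This paper determines what is possible between these extremes.

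The landing field depends on $B$ only through the product $BX$. Given estimates $Y\approx BX$ and $G\approx\nabla f(X)$, we move against

$$
\Lambda(X,Y,G)=G(Y^\top Y)-Y(G^\top Y)+2\omega Y\big(\mathrm{sym}(X^\top Y)-I_p\big),\qquad\omega>0. \tag{2}
$$

To estimate $BX$, we keep a *cache* of at most $m$ orthonormal vectors $u$, each with a running average of $B_\zeta u$. The uncached part of $X$ is handled by recursive momentum. Directions of motion enter the cache at random, with probabilities chosen so that the noise left outside the cache is bounded by a small multiple of the noise captured by it. The captured noise cannot exceed $\sigma_B^2=\mathbb E\|B_\zeta-B\|^2$.

We prove that the output satisfies $\mathbb E[\mathcal R^2]\le e^2$ after

$$
\mathcal O\Big(\frac{1+\sigma_B^2\log(1+m)}{e^2}+\frac{\sigma_B^2}{m\,e^3}\Big)
$$

samples of $B_\zeta$ in expectation, with memory $\mathcal O(n(p+m))$. After a review of earlier work, we proceed in three steps.

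- Section 2 shows that landing stays safe and converges at the deterministic rate whenever the total squared estimation error is below a constant (Theorem 2.3).
- Section 3 constructs the cache and proves the upper bound (Theorem 3.3).
- Section 4 gives a nearly matching lower bound for all algorithms with bounded memory (Theorem 4.1).

All proofs are in the appendices.

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The symmetric and skew-symmetric parts of a matrix are $\mathrm{sym}$ and $\mathrm{skew}$, and $\mathbf e_i$ is a coordinate vector. In the upper bounds, $c,C>0$ are constants that may change between occurrences. They depend only on $p$, $\omega$ and the quantities $L,\beta_1,\beta_n,\varepsilon$ below, and not on $n$, $m$, $e$ or the noise in $B_\zeta$. In the lower bound they are absolute.

### 1.1 Prior work on random constraints

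**Landing methods.** Landing was introduced for the orthogonal group by Ablin and Peyré (2022), and extended to (1) by Vary et al. (2024). The recent sketched variant of Goyens et al. (2026) relies on the latter's theorem and inherits its safe-region assumption.

**Penalty and variance-reduced methods.** Jiang et al. (2024) replace (1) by a constraint-dissolving penalty function, and find its approximate stationary points with $\mathcal O(e^{-4})$ samples. For general stochastic equality constraints, Alacaoglu and Wright (2023) obtain $\tilde{\mathcal O}(e^{-5})$. The best bound we know in the literature is the $\mathcal O(e^{-3})$ of Cui et al. (2026). It assumes Lipschitz Hessians and a uniformly nondegenerate constraint Jacobian on a convex set containing all iterates. The exponent $3$ is optimal for general mean-square smooth gradient oracles (Arjevani et al., 2023). We pass below it by using the linearity of $X\mapsto B_\zeta X$.

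| Result | Samples of $B_\zeta$ | Memory |
|---|---|---|
| Sample mean, then a deterministic solver | $\mathcal O(e^{-2})$ | $\mathcal O(n^2)$ |
| Vary et al. (2024) | $\tilde{\mathcal O}(e^{-4})$ | $\mathcal O(n)$ |
| Jiang et al. (2024) | $\mathcal O(e^{-4})$ | $\mathcal O(n)$ |
| Cui et al. (2026) | $\mathcal O(e^{-3})$ | $\mathcal O(n)$ |
| **Theorem 3.3** | $\mathcal O(e^{-2}\log(1+m)+e^{-3}/m)$ | $\mathcal O(nm)$ |
| **Theorem 4.1** | $\Omega(e^{-2}+e^{-3}/m)$ | $nm$ bits |

*Table 1. Complexity for fixed $p$ and $\sigma_B$, with each result under its own assumptions. Memory excludes the current sample.*

### 1.2 Existing techniques used in the proofs

**Upper bound.** Recursive momentum is due to Cutkosky and Orabona (2019). We clip steps as in Fang et al. (2018), and test a candidate on fresh samples as in Ghadimi and Lan (2013). Our merit function is the constraint-dissolving function of Xiao et al. (2024), in the form stated for (1) by Jiang et al. (2024).

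The rule that fills the cache is the residual-based sampling used by Bhaskara et al. (2019) for online low-rank approximation. Low-rank control variates appear in Gower et al. (2018) and Meyer et al. (2021). Karmarkar et al. (2025) charge deflation steps to a Frobenius norm in matrix games. Our contribution here is to show that residual sampling controls the sampling noise of an unknown matrix along an adaptively chosen path, under a second moment assumption alone.

**Lower bound.** Chains of hidden directions are standard in nonconvex lower bounds (Carmon et al., 2020). Memory lower bounds for convex problems were proved by Sharan et al. (2019) and Marsden et al. (2022). We handle the memory state by a direct product estimate, a method familiar from time–space trade-offs (Klauck et al., 2007). The construction specific to (1) is a chain in which each link can be passed only with a randomly designated column of $B$.

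## 2. Landing with Inexact Products

**Assumption 2.1 (Objective).** We have $\mathbb E[\nabla f_\xi]=\nabla f$ and $\mathbb E\|\nabla f_\xi(0)\|^2\le L^2$. For all $X,X'$,
$$\mathbb E\|\nabla f_\xi(X)-\nabla f_\xi(X')\|^2\le L^2\|X-X'\|^2 .$$

**Assumption 2.2 (Constraint and starting point).** We have $\beta_nI\preceq B\preceq\beta_1I$ with $\beta_n>0$, and $\|h(X^0)\|\le\varepsilon$ for some $\varepsilon\in(0,1)$.

The safe region lies in the known ball $\mathcal B=\{\|X\|\le\varrho\}$, where $\varrho=\sqrt{2p/\beta_n}$. Write $\Lambda(X)=\Lambda(X,BX,\nabla f(X))$ for the exact landing field. Small errors in this field cannot cause an exit from the safe region.

**Lemma 2.1 (Safe inexact steps).** *There is $c>0$ such that $X-t(\Lambda(X)+E)$ is safe whenever $X$ is safe, $0\le t\le c$ and $\|E\|\le c$.*

To measure progress, define

$$
\mathcal L(X)=f\big(X-\tfrac12Xh(X)\big)+\tfrac\gamma2\|h(X)\|^2,\qquad s(X)^2=\|2\,\mathrm{skew}(\nabla f(X)X^\top B)\|^2+\|h(X)\|^2 .
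$$

Unlike Fletcher's augmented Lagrangian, $\mathcal L$ has a locally Lipschitz gradient as soon as $f$ does.

**Lemma 2.2 (Merit function).** *For a suitable constant $\gamma$, both $\mathcal L$ and $\nabla\mathcal L$ are $C$-Lipschitz on $\mathcal B$, and on the safe region*
$$\langle\nabla\mathcal L,\Lambda\rangle\ge s^2/4,\qquad \|\nabla\mathcal L\|+\|\Lambda\|+\mathcal R\le Cs .$$

Fix a horizon $K$ and put $\alpha=K^{-1/2}$. The iteration is

$$
X^{k+1}=X^k-\eta_k\tilde\Lambda^k,\qquad \tilde\Lambda^k=\Lambda(X^k,Y^k,G^k),\qquad \eta_k=\min\{\eta,\ \alpha/\|\tilde\Lambda^k\|\}. \tag{3}
$$

A step that would leave $\mathcal B$ is skipped, so that $X^{k+1}=X^k$. Whatever the estimates are, we therefore have

$$
\|X^k\|\le\varrho,\qquad\|X^{k+1}-X^k\|\le\alpha. \tag{4}
$$

**Theorem 2.3 (Convergence of inexact landing).** *There are constants $\eta,\delta,C>0$ with the following property. If*
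$$
\sum_{k<K}\big(\|Y^k-BX^k\|^2+\|G^k-\nabla f(X^k)\|^2\big)\le\delta^2, \tag{5}
$$
*then all iterates of (3) are safe and $\frac1K\sum_{k<K}\mathcal R(X^k)\le C/\sqrt K$.*

This statement is deterministic. It remains to achieve (5) with few samples.

## 3. Landing with a Cache

Fix an integer $m\ge1$ and let $\Sigma=\mathbb E[(B_\zeta-B)^2]$.

**Assumption 3.1 (Noise).** The samples $B_\zeta$ are symmetric, i.i.d., and independent of the samples $\xi$. The sum of the $\min\{m,n\}$ largest eigenvalues of $\Sigma$ is at most $\sigma^2$, where $\sigma>0$.

Since $\mathrm{Tr}\,\Sigma=\sigma_B^2$, the variance used by Vary et al. (2024, Proposition 3.3) always bounds this sum. The algorithm knows the bounds in the assumptions, but not $\Sigma$.

### 3.1 Tracking the product $BX$

A *batch* consists of $b$ fresh samples of $B_\zeta$. Put

$$\bar\varrho=1+2\varrho,\qquad\tau=8\bar\varrho^2/m,\qquad J=\lceil K/m\rceil .$$

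Start with empty matrices $U,D$ and with $X^{-1}=V^{-1}=H^{-1}=0$. At iteration $k=0,\dots,K-1$, do the following.

1. **Select.** Let $Z^k=X^k-(1-\alpha)X^{k-1}$. For each column $z$ of $Z^k$ in turn, compute $r=z-UU^\top z$. With probability $\min\{1,\|r\|^2/\tau\}$, append $r/\|r\|$ to $U$ and set the corresponding column of $R^k$ to $0$. Otherwise set that column to $r$.
2. **Sample.** If $U$ has grown, draw $J$ batches for its new columns. In every case, draw one *regular* batch, with mean $\bar B_k$. For each column $u$ of $U$, the matching column of $D$ is the running mean of $B_\zeta u$ over its $J$ initial batches and all regular batches since $u$ was appended.
3. **Combine.** Set
$$
V^k=(1-\alpha)V^{k-1}+R^k,\qquad H^k=(1-\alpha)H^{k-1}+\bar B_kR^k,
$$
$$
Y^k=H^k+DU^\top(X^k-V^k).
$$

Each sample is multiplied by columns of $[U,R^k]$ and then discarded.

The next two results hold for any sequence satisfying (4) in which $X^k$ is determined before the coins and samples of iteration $k$ are drawn. No limit is yet imposed on the size of $U$.

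**Lemma 3.1 (Noise outside the cache).** *Let $u_1,\dots,u_M$ be the final columns of $U$. Then $\mathbb E[M]\le m/8$ and*
$$
\mathbb E\sum_{k<K}\mathrm{Tr}\big((R^k)^\top\Sigma R^k\big)\le\tau\,\mathbb E\sum_{j\le M}u_j^\top\Sigma u_j\le2\tau\sigma^2 .
$$

**Proposition 3.2 (Total tracking error).** *We have*
$$
\mathbb E\sum_{k<K}\|Y^k-BX^k\|^2\le\frac{4\bar\varrho^2\sigma^2}{b}\Big(\frac{8\sqrt K}{m}+\log(1+m)\Big).
$$

### 3.2 The stochastic method

If exact gradients are available, take $G^k=\nabla f(X^k)$. Otherwise let $\bar g_k$ be the mean of $b'$ fresh maps $\nabla f_\xi$, and set

$$
G^0=\bar g_0(X^0),\qquad G^k=\bar g_k(X^k)+(1-\alpha)\big(G^{k-1}-\bar g_k(X^{k-1})\big).
$$

For a sufficiently large constant $C$, choose

$$
K=\lceil Ce^{-2}\rceil,\qquad b=\big\lceil C\sigma^2\big(\sqrt K/m+\log(1+m)\big)\big\rceil,\qquad b'=\lceil C\sqrt K\rceil .
$$

A *round* has two parts.

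1. Run (3) from $X^0$ with the estimates above, abandoning the round if $U$ would exceed $m$ columns. Keep the iterate $X$ whose index was drawn in advance, uniformly from $\{0,\dots,K-1\}$.
2. Estimate $BX$ and $\nabla f(X)$ by means $\hat Y$ and $\hat G$ of $\lceil C\sigma^2e^{-2}\rceil$ and $\lceil Ce^{-2}\rceil$ fresh samples. Accept $X$ if
$$
\hat{\mathcal R}^2:=\|\hat G(\hat Y^\top\hat Y)-\hat Y(\hat G^\top\hat Y)\|^2+\|\mathrm{sym}(X^\top\hat Y)-I_p\|^2\le e^2/16 .
$$

The method repeats independent rounds and returns the first accepted point $\hat X$.

**Theorem 3.3 (Convergence of landing with a cache).** *Under Assumptions 2.1, 2.2 and 3.1, for every $e\in(0,1]$ the method stops almost surely, and*
$$\mathbb E\big[\|\Psi(\hat X)\|^2+\|h(\hat X)\|^2\big]\le e^2 .$$
*It stores $\mathcal O(n(p+m))$ numbers besides the current sample. In expectation it uses at most*
$$
C\Big(\frac{1+\sigma^2\log(1+m)}{e^2}+\frac{\sigma^2}{m\,e^3}\Big) \tag{6}
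$$
*samples of $B_\zeta$, and either $Ce^{-2}$ exact gradients or $Ce^{-3}$ stochastic gradients.*

Taking $\sigma=\sigma_B$ and $m=\lceil1/e\rceil$ gives $\mathcal O(e^{-2}\log(2/e))$ samples of $B_\zeta$. Up to the logarithm, this is the number of products with the *exact* matrix used by deterministic landing (Vary et al., 2024, Theorem 2.8).

With the smallest admissible $\sigma$, the coefficient of $e^{-3}$ in (6) is the mean of the top $m$ eigenvalues of $\Sigma$. On a given instance, the gain from the cache therefore depends on the decay of these eigenvalues.

A rank-$r$ sample in factored form costs $\mathcal O(nr(p+m))$ operations. For fixed $p,\sigma$ and $m\le1/e$, the total work apart from gradient evaluations is $\mathcal O(nre^{-3}\log(1+m))$. Saving samples thus costs at most a logarithmic factor in arithmetic over the case $m=1$.

## 4. A Lower Bound for Bounded Memory

An *algorithm with $S$ bits* has a state in $\{0,1\}^S$ and a read-only random seed independent of the instance. At each step, depending on the state and the seed, it does one of three things:

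- it queries any point $X$ and sees $f(X)$ and $\nabla f(X)$ exactly;
- it draws a sample and sees the whole matrix $B_\zeta$;
- it outputs a point and stops.

The new state is an arbitrary measurable function of the old state, the seed and the observation. Computation within a step is unrestricted.

**Theorem 4.1 (Samples versus memory).** *There are absolute constants $c,C>0$ with the following property. Let $\sigma\in(0,1]$, $0<e\le c\sigma^2$, $m,Q\ge1$, $n\ge Ce^{-2}\log(Q/e)$ and $p\le n/2$. Consider the instances of (1) in which*

- *$f$ and $\nabla f$ are $1$-Lipschitz;*
- *$\frac12I\preceq B\preceq2I$, $B_\zeta\succeq0$ and $\mathbb E\|B_\zeta-B\|^2\le\sigma^2$;*
- *the last $p$ columns of $I_n$ form a feasible point.*

*Suppose that an algorithm with $nm$ bits makes at most $Q$ queries, draws at most $N$ samples, and returns an $e$-critical point with probability at least $2/3$ on each such instance. Then*
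$$N\ge c\,\sigma^2\Big(\frac1{e^2}+\frac1{m\,e^3}\Big).$$

Theorem 3.3 counts real numbers, whereas Theorem 4.1 counts bits. The next statement puts them in the same model.

**Proposition 4.2 (Finite precision).** *With exact gradients, the method of Section 3 can be implemented with $Cn(p+m)\log(nm(2+\sigma)/e)$ bits. This implementation returns an $e$-critical point with probability at least $2/3$, and always uses at most (6) samples and $Ce^{-2}$ queries.*

Hence, for fixed $p$ and $\sigma$, in the dimensions covered by Theorem 4.1, the optimal number of samples with $S\ge Cn\log(n/e)$ bits is

$$\tilde\Theta\Big(e^{-2}+\frac nS\,e^{-3}\Big).$$

## 5. Conclusion

A randomly filled cache takes the landing method from $\tilde{\mathcal O}(e^{-4})$ to $\tilde{\mathcal O}(e^{-2}+e^{-3}/m)$ samples of the constraint, with no assumption on the path of the iterates. In high dimension, no algorithm with the same memory does better by more than logarithmic factors.

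The result uses the quadratic form of the constraint, and does not cover the general maps $h$ that Vary et al. also treat. For a general stochastic objective, the number of gradient samples remains $\mathcal O(e^{-3})$. We have not optimized the dependence on $p$ or on the conditioning of $B$.

## A. Proofs for Section 2

Write $Y=BX$, $G=\nabla f(X)$, $h=h(X)$ and $\Omega=GY^\top-YG^\top$. These matrices have norm at most $C$ on $\mathcal B$. We have $\Psi=\Omega Y$ and $\Lambda=\Psi+2\omega Yh$, and $Y^\top\Psi$ is skew-symmetric. On the safe region,

$$\beta_n(1-\varepsilon)I\preceq Y^\top Y\preceq2\beta_1I .$$

Put $\mu=4\omega\beta_n(1-\varepsilon)$.

### A.1 Proof of Lemma 2.1

The value of the constraint at the new point is

$$
h-2\omega t\,(Y^\top Yh+hY^\top Y)-2t\,\mathrm{sym}(Y^\top E)+t^2(\Lambda+E)^\top B(\Lambda+E).
$$

The linear map $A\mapsto2\omega(Y^\top YA+AY^\top Y)$ is self-adjoint with spectrum in $[\mu,8\omega\beta_1]$. For $t\le1/(8\omega\beta_1)$ and $\|E\|\le1$, the display therefore has norm at most $(1-\mu t)\varepsilon+Ct(\|E\|+t)$. This is at most $\varepsilon$ once $C(\|E\|+t)\le\mu\varepsilon$. ∎

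### A.2 Proof of Lemma 2.2

Let $\tilde G=\nabla f(X-\frac12Xh)$. The chain rule gives

$$
\nabla\mathcal L=\tilde G-\tfrac12\tilde Gh-Y\,\mathrm{sym}(X^\top\tilde G)+2\gamma Yh .
$$

Since $\nabla f$ is $L$-Lipschitz, this is bounded and Lipschitz on $\mathcal B$. Moreover,

$$\nabla\mathcal L=\Gamma+\Theta+2\gamma Yh,\qquad \Gamma=G-Y\,\mathrm{sym}(X^\top G),\qquad\|\Theta\|\le C\|h\| .$$

From $Y^\top X=I+h$ we obtain

$$\Omega X=G-YG^\top X+\mathcal O(\|h\|),\qquad X^\top\Omega X=X^\top G-G^\top X+\mathcal O(\|h\|).$$

Thus $\Gamma=\Omega X-\frac12YX^\top\Omega X+\mathcal O(\|h\|)$, and $\|\Gamma\|\le Cs$. Together with $\|\Psi\|\le C\|\Omega\|$, this gives the upper bounds in the lemma.

The matrix $\Psi$ is orthogonal to $YA$ for every symmetric $A$. Hence $\langle\Gamma,\Psi\rangle=\langle G,\Psi\rangle=\frac12\|\Omega\|^2$, and

$$
\langle\nabla\mathcal L,\Lambda\rangle\ge\tfrac12\|\Omega\|^2-C\|\Omega\|\|h\|-C\|h\|^2+\gamma\mu\|h\|^2 ,
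$$

with $C$ independent of $\gamma$. By Young's inequality, the right-hand side is at least $s^2/4$ for a large enough constant $\gamma$. ∎

### A.3 Proof of Theorem 2.3

Take $\delta\le1$ and let $E^k=\tilde\Lambda^k-\Lambda(X^k)$. The polynomial (2) is Lipschitz on bounded sets, so (5) gives $\sum_k\|E^k\|^2\le C\delta^2$. For small $\eta$ and $\delta$, Lemma 2.1 shows by induction that every iterate is safe and no step is skipped.

Let $s_k=s(X^k)$. By Lemma 2.2 and the convexity of $\mathcal B$, for small $\eta$,

$$
\begin{aligned}
\mathcal L(X^{k+1})-\mathcal L(X^k)&\le-\tfrac14\eta_ks_k^2+C\eta_ks_k\|E^k\|+C\eta_k^2\big(s_k^2+\|E^k\|^2\big)\\
&\le-\tfrac18\eta_ks_k^2+C\|E^k\|^2 .
\end{aligned}
$$

Summing gives $\sum_k\eta_ks_k^2\le C$. We also have $\eta_k^{-1}\le\eta^{-1}+C\sqrt K(s_k+\|E^k\|)$ and $\sum_k\|E^k\|\le C\sqrt K$. By the Cauchy–Schwarz inequality,

$$
\Big(\sum_ks_k\Big)^2\le\Big(\sum_k\eta_ks_k^2\Big)\Big(\sum_k\eta_k^{-1}\Big)\le CK+C\sqrt K\sum_ks_k .
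$$

Therefore $\sum_ks_k\le C\sqrt K$. The bound $\mathcal R\le Cs$ finishes the proof. ∎

## B. Proofs for Section 3

By (4), $\|Z^0\|\le\varrho$ and $\|Z^k\|\le(1+\varrho)\alpha$ for $k\ge1$. Consequently,

$$
\sum_{k<K}\|Z^k\|^2\le\bar\varrho^2,\qquad\sum_{j\le k}(1-\alpha)^{k-j}\|Z^j\|\le\bar\varrho. \tag{7}
$$

We also use the following fact. Suppose that $E^k=(1-\alpha)E^{k-1}+\Delta^k$, where $E^{-1}=0$ and the $\Delta^k$ are square-integrable martingale differences. Their orthogonality gives

$$
\mathbb E\sum_{k<K}\|E^k\|^2\le\alpha^{-1}\,\mathbb E\sum_{k<K}\|\Delta^k\|^2. \tag{8}
$$

### B.1 Proof of Lemma 3.1

Condition on everything preceding one coin toss. Let $r$ be the residual of the current column $z$, and let $\pi=\min\{1,\|r\|^2/\tau\}$. Since $\pi\le\|z\|^2/\tau$, (7) gives $\mathbb E[M]\le\bar\varrho^2/\tau=m/8$.

For $r\ne0$,

$$
(1-\pi)\,r^\top\Sigma r\le\tau\pi\,\frac{r^\top\Sigma r}{\|r\|^2}. \tag{9}
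$$

Indeed, the left side vanishes if $\pi=1$, and otherwise the right side equals $r^\top\Sigma r$. The two sides are the conditional expected contributions of this column to $\sum_k\mathrm{Tr}((R^k)^\top\Sigma R^k)$ and to $\tau\sum_ju_j^\top\Sigma u_j$. Summing over the $Kp$ columns proves the first inequality.

The $u_j$ are orthonormal. Splitting them into groups of at most $m$ gives $\sum_ju_j^\top\Sigma u_j\le(1+M/m)\sigma^2$, whose expectation is at most $2\sigma^2$. ∎

### B.2 Proof of Proposition 3.2

Let $U^k,D^k$ be the values of $U,D$ at the end of iteration $k$. We have

$$X^k-V^k=\sum_{j\le k}(1-\alpha)^{k-j}(Z^j-R^j).$$

Each column of $Z^j-R^j$ lies in the range of $U^j$. It is either the corresponding column of $Z^j$ or an orthogonal projection of that column. So the columns of $X^k-V^k$ lie in the range of $U^k$, and $\|X^k-V^k\|\le\bar\varrho$ by (7). It follows that

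$$
Y^k-BX^k=(H^k-BV^k)+(D^k-BU^k)(U^k)^\top(X^k-V^k). \tag{10}
$$

The first term obeys the recursion preceding (8), with $\Delta^k=(\bar B_k-B)R^k$. The batch is drawn after $R^k$ is fixed, so $\mathbb E\|\Delta^k\|^2=\mathbb E\,\mathrm{Tr}((R^k)^\top\Sigma R^k)/b$. By Lemma 3.1,

$$\mathbb E\sum_k\|H^k-BV^k\|^2\le2\tau\sigma^2\sqrt K/b .$$

For the second term, fix an iteration $j$ and a column of $Z^j$. Let $u$ be the vector appended for this column, with $u=0$ if none is appended. At iteration $k\ge j$, the estimate of $Bu$ averages exactly $b(J+k-j+1)$ samples drawn after $u$ was fixed. Its mean squared error is therefore

$$\frac{\mathbb E[u^\top\Sigma u]}{b(J+k-j+1)} .$$

Now $\sum_{i=1}^K(J+i)^{-1}\le\log(1+K/J)\le\log(1+m)$. Summing over $k$, then over $j$ and the columns, and applying Lemma 3.1, we get

$$\mathbb E\sum_k\|D^k-BU^k\|^2\le2\sigma^2\log(1+m)/b .$$

Insert both bounds in (10) and use $\|A+A'\|^2\le2\|A\|^2+2\|A'\|^2$. ∎

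### B.3 Proof of Theorem 3.3

*The candidate.* For the analysis, let the iteration continue even if the cache overflows. The error $G^k-\nabla f(X^k)$ obeys the recursion preceding (8). Its first innovation has second moment at most $C/b'$. By (4) and Assumption 2.1, each later one has second moment at most

$$
\frac1{b'}\,\mathbb E\|\nabla f_\xi(X^k)-(1-\alpha)\nabla f_\xi(X^{k-1})\|^2\le\frac{C\alpha^2}{b'} .
$$

The expected total squared gradient error is thus at most $C\sqrt K/b'$. With our choice of parameters, Markov's inequality gives three bounds.

- The cache overflows with probability at most $1/8$, by Lemma 3.1.
- Condition (5) fails with probability at most $1/8$, by Proposition 3.2.
- Given (5), the candidate has $\mathcal R(X)>e/8$ with probability at most $1/8$, by Theorem 2.3.

*The test.* Condition on a candidate $X\in\mathcal B$ and put $\nu^2=\|\hat Y-BX\|^2+\|\hat G-\nabla f(X)\|^2$. There is a constant $C_1\ge1$ such that $\mathcal R\le C_1$ on $\mathcal B$, and $|\hat{\mathcal R}-\mathcal R(X)|\le C_1\nu$ whenever $\nu\le1$. Since $\|\Sigma\|_2\le\sigma^2$, the sample sizes of the test ensure $C_1^2\,\mathbb E[\nu^2]\le e^2/512$.

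A candidate with $\mathcal R(X)\le e/8$ is rejected only if $C_1\nu>e/8$, which has probability at most $1/8$. A round is therefore accepted with probability at least $1/2$.

Acceptance implies $\mathcal R(X)\le e/4+C_1\nu$, both when $\nu\le1$ and when $\nu>1$. The rounds are i.i.d., so

$$
\mathbb E[\mathcal R(\hat X)^2]=\frac{\mathbb E[\mathcal R(X)^2\mathbf 1_{\rm accept}]}{\mathbb P(\text{accept})}\le\frac{e^2/8+e^2/256}{\mathbb P(\text{accept})}\le e^2. \tag{11}
$$

*The cost.* The expected number of rounds is at most two. Apart from the test, a round draws at most $b(K+\min\{m,K\}J)\le3bK$ samples of $B_\zeta$. It evaluates $K$ exact gradients or at most $2b'K$ stochastic ones. The matrices $U,D$ have at most $m$ columns, and only a bounded number of $n\times p$ arrays are kept. ∎

## C. Proofs for Section 4

Sections C.1–C.4 prove Theorem 4.1. Their notation is independent of Section 3.

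### C.1 Reductions and the term $\sigma^2/e^2$

We let $f$ depend only on the first column $x$ of $X$. The first column of $\Psi(X)$ and the first entry of $h(X)$ are then $\Psi(x)$ and $h(x)$ for the problem with $p=1$. So $\mathcal R(X)\ge\mathcal R(x)$, and we may work with $x$.

It suffices to construct $f$ such that $f$ and $\nabla f$ are $C$-Lipschitz. Dividing $f$ by $C$ reduces $\mathcal R$ by at most that factor, which changes only the constants in the theorem.

Write $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ and define

$$j(x)=\partial_sf\,(Bx)_z-(Bx)_s\nabla_zf .$$

By Lagrange's identity,

$$\|\Psi\|^2=\|Bx\|^2\big(\|\nabla f\|^2\|Bx\|^2-\langle\nabla f,Bx\rangle^2\big)\ge\|Bx\|^2\|j\|^2 .$$

At an $e$-critical point, $\|Bx\|^2\ge\frac12x^\top Bx\ge\frac14$. Hence

$$
\mathcal R(x)\le e\quad\Longrightarrow\quad\|j(x)\|\le2e. \tag{12}
$$

Now take $f(x)=s$ and $B_\zeta=I+\sigma\zeta\,\mathbf e_1\mathbf e_1^\top$, where $\zeta$ is a random sign with mean $\pm4e/\sigma$. Here $j=z$. A point that is $e$-critical for both instances would satisfy $\|z\|\le2e$ and $8es^2\le2e$, which contradicts $|h|\le e$.

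The algorithm therefore distinguishes the two instances with probability at least $2/3$. One sample has Kullback–Leibler divergence at most $Ce^2/\sigma^2$, so Pinsker's inequality gives $N\ge c\sigma^2/e^2$.

It remains to prove $N\ge c\sigma^2/(me^3)$, and for this we may assume $m\le1/e$.

### C.2 A chain with keys

Fix a smooth function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\phi'>0$ on $(0,1)$ and $\phi(1-t)=1-\phi(t)$. Let $\Phi(y)$ be a positive multiple of $\phi((y+2)/5)$ such that $\Phi'\ge3$ on $[-1,2]$. Put

$$\nu_0=\sup\phi'\cdot\sup\Phi,\qquad R_0=3(\nu_0+25),\qquad R_1=8R_0 .$$

The integers $T,\ell,d,d_0$ are fixed in C.3. Draw the following independently and uniformly:

- *directions* $a_1,\dots,a_T\in\{\pm d_0^{-1/2}\}^{d_0}$;
- *keys* $w_1,\dots,w_\ell\in\{\pm d^{-1/2}\}^d$, which form the columns of a matrix $W$;
- *labels* $i_1,\dots,i_T\in\{1,\dots,\ell\}$.

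For $q=(q_1,\dots,q_T)\in(\mathbb R^{d_0})^T$, $v\in\mathbb R^\ell$ and $u\in\mathbb R^d$, set $\rho=\|(v,u)\|$ and

$$
y_t=\langle a_t,q_t\rangle,\qquad b_t=\phi(y_t-2),\qquad o_t=b_{t-1}(1-b_t),\qquad\kappa_t=\phi(\langle w_{i_t},u\rangle-1),
$$

with $b_0=1$ and $b_{T+1}=0$. Thus $b_t$ indicates that link $t$ has been passed, $o_t$ that it is the current link, and $\kappa_t$ that its key is present. Define

$$
P=\sum_{t=1}^T\Big[M\phi\big(\tfrac{y_t-1}3\big)+(b_{t+1}+o_t\kappa_t)\Phi(y_t)+24\,o_tv_{i_t}\Big],
$$

$$
\mathcal F=\tfrac12\|q\|^2+\tfrac12\|u\|^2+4\|v\|^2+M'T(\rho-R_0)_+^2-P,\qquad\mathcal E=\mathcal F-u^\top Wv .
$$

Each $y_t$ occurs in at most three summands of $P$. For $\rho\le3R_1$, the terms without the factor $M$ have bounded derivatives. We can therefore fix an absolute constant $M>0$ such that

$$
\partial P/\partial y_t\ge4\quad\text{whenever }y_t\in[2,3]\text{ and }\rho\le3R_1. \tag{13}
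$$

The constant $M'>0$ is chosen in C.3. If $\|W\|_2\le2$, then

$$
\|u\|^2+8\|v\|^2-2u^\top Wv\ge\rho^2/3. \tag{14}
$$

**Lemma C.1.** *If $\|W\|_2\le2$, $\rho\le3R_1$ and $\|\nabla\mathcal E\|\le1/10$, then $y_T>3$.*

*Proof.* Differentiating along $a_t$ gives $|y_t-\partial P/\partial y_t|\le1/10$. By (13), no $y_t$ lies in $[2,3]$. So every $b_t$ is $0$ or $1$ and is locally constant.

If $b_t=0$, then $y_t<2$ and

$$\partial P/\partial y_t\ge(b_{t+1}+o_t\kappa_t)\Phi'(y_t)\ge0 .$$

Thus $y_t\ge-1/10$, so $\Phi'(y_t)\ge3$, and consequently $b_{t+1}+o_t\kappa_t<1$. In particular $b_{t+1}=0$.

Suppose that $b_T=0$. Then exactly one $t$ has $o_t=1$, all other $o_{t'}$ vanish, and $\kappa_t<1$. With $i=i_t$ we have $\nabla_vP=24\mathbf e_i$ and $\nabla_uP=\nu w_i$ for some $\nu\in[0,\nu_0]$.

Take the inner product of $\nabla_{v,u}\mathcal E$ with $(v,u)$. By (14), $\rho^2/3\le(\nu_0+25)\rho$, so $\rho\le R_0$ and the term with $M'$ has zero gradient. Hence

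$$u=Wv+\nu w_i+\delta_1,\qquad 8v=W^\top u+24\mathbf e_i+\delta_2,\qquad\|\delta_1\|,\|\delta_2\|\le\tfrac1{10}.$$

Eliminating $v$ gives

$$(I-WW^\top/8)u=(3+\nu)w_i+\delta_1+W\delta_2/8 .$$

Since $I\preceq(I-WW^\top/8)^{-1}\preceq2I$, we obtain $\langle w_i,u\rangle\ge3-\frac14$. Then $\kappa_t=1$, a contradiction. So $b_T=1$ and $y_T>3$. ∎

### C.3 Placing the chain on the manifold

**Scaling.** For a constant $R_2\ge1$, use the coordinates

$$z=\big(q/(R_2\sqrt T),\ v/R_1,\ u/R_1\big).$$

Summand $t$ of $P$ is a function of $y_{t-1},y_t,y_{t+1},\langle w_{i_t},u\rangle$ and $v_{i_t}$. On $\|z\|\le3$, this function and its first two derivatives are bounded by an absolute constant. So $\|\nabla_qP\|\le C\sqrt T$ and $\|\nabla_{v,u}P\|\le CT$ there. If $\|W\|_2\le2$, then (14) gives

$$
\langle z,\nabla_z\mathcal E\rangle\ge\tfrac12\|q\|^2+2M'T\rho(\rho-R_0)_+-CT,
$$

with $C$ independent of $R_2$ and $M'$.

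If $\|z\|\ge1/2$, then $\|q\|\ge R_2\sqrt T/4$ or $\rho\ge2R_0$. We can thus fix absolute constants $R_2$ and $M'$ such that

$$
\langle z,\nabla_z\mathcal E\rangle\ge T\qquad\text{for }\tfrac12\le\|z\|\le3. \tag{15}
$$

The second derivative of $P$ in a direction $\dot z$ is at most $C(\|\dot q\|^2+T\|\dot v\|^2+T\|\dot u\|^2)\le CT\|\dot z\|^2$ in absolute value. On $\|z\|\le3$, the quantities $|\mathcal F|$ and $\|\nabla_z\mathcal F\|$ and the Lipschitz constant of $\nabla_z\mathcal F$ are therefore at most $CT$.

Put $\theta=c_0/T$ and $F(z)=\theta\mathcal F$. Choose the absolute constant $c_0>0$ so small that $|F|\le1/4$ on this ball and $2c_0R_1^2\le1/20$.

**Parameters.** With $c_1=1/(36R_1^2)$, set

$$
T=\Big\lfloor\frac{c_0}{40e}\Big\rfloor,\qquad\ell=\Big\lceil\frac{120m}{c_1}\Big\rceil,\qquad d_0=\big\lceil18R_2^2T\log(10T(Q+1))\big\rceil,
$$

and $d=n-1-Td_0-\ell$. Then $40e\le\theta\le80e$ and $\ell\le C/e$. The hypothesis on $n$ ensures that

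$$
d\ge n/2,\qquad d\ge2\ell^2,\qquad\ell^2(Q+1)\le\exp(c_1d),\qquad\exp(-c_1d/120)\le1/20. \tag{16}
$$

Since $\mathbb E\|W^\top W-I\|^2\le\ell^2/d$, Markov's inequality gives $\mathbb P(\|W\|_2\le2)\ge9/10$.

**The instance.** Let $\chi(s)=2\phi(s+\frac12)-1$. This function is odd and equals $\mathrm{sign}(s)$ for $|s|\ge\frac12$. Define

$$
f(x)=\phi(3-\|x\|)\,\chi(s)\,\big(\tfrac12\|x\|^2-F(z)\big).
$$

Both $f$ and $\nabla f$ are $C$-Lipschitz on $\mathbb R^n$.

Put $\lambda=\theta R_1^2\sqrt{2\ell}/\sigma$. We have $\lambda\le1$, because $\lambda^2\le Ce/\sigma^2$. Given $W$, let $\Xi\in\{\pm1\}^{d\times\ell}$ have independent entries and mean $\lambda\sqrt d\,W$. Let $B_\zeta-I$ have the $(u,v)$ block $-\sigma\Xi/\sqrt{2d\ell}$, the transposed $(v,u)$ block, and zeros elsewhere.

Then $\|B_\zeta-I\|=\sigma\le1$, so $B_\zeta\succeq0$ and its variance is at most $\sigma^2$. Its mean is $B=I+\Delta$, where $\Delta$ acts only on $z$ and $\frac12z^\top\Delta z=-\theta u^\top Wv$. Hence

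$$\nabla F+\Delta z=\theta\nabla_z\mathcal E .$$

The last $d\times d$ block of $B$ is the identity. If $\|W\|_2\le2$, then $\|\Delta\|_2\le1/20$ and the instance is admissible.

**Lemma C.2.** *If $\|W\|_2\le2$ and $\mathcal R(x)\le e$, then $\|x\|<2$ and $y_T>3$.*

*Proof.* From $|h(x)|\le e\le1/20$ we get $0.9\le\|x\|^2\le1.11$. So the cutoff equals one near $x$, and $A:=\frac12\|x\|^2-F(z)\ge1/5$. Direct differentiation gives

$$
j(x)=s\chi(s)\,\theta\nabla_z\mathcal E+\chi'(s)A\,(z+\Delta z).
$$

If $|s|<1/2$, then $\|z\|^2\ge0.65$, and (15) yields

$$\langle z,j\rangle\ge c_0\,s\chi(s)+\chi'(s)/10 .$$

The right side is continuous and positive on $[-\frac12,\frac12]$. For small $e$ this contradicts (12).

So $|s|\ge1/2$, and (12) gives $\|\nabla_z\mathcal E\|\le4e/\theta\le1/10$. The scale factors $R_1$ and $R_2\sqrt T$ are at least one, so the gradient with respect to $(q,v,u)$ is no larger. Lemma C.1 applies. ∎

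### C.4 Proof of Theorem 4.1

Fix the seed of the algorithm, and count its output as one more query. Queries with $\|x\|\ge3$ return zero, and we disregard them. A query *hits* key $i$ if $\langle w_i,u\rangle\ge1$. For a fixed query, Hoeffding's inequality and $\|u\|\le3R_1$ bound the probability of this event by $\exp(-2c_1d)$. A *key oracle* answers a query by listing the pairs $(i,w_i)$ for all keys that it hits.

**Lemma C.3.** *A deterministic procedure that accesses $W$ only through at most $Q'$ calls to the key oracle hits at least $r$ distinct keys with probability at most $(\ell Q'\exp(-2c_1d))^r$.*

*Proof.* Order the keys by the time of their first hit, breaking ties by index. There are at most $(\ell Q')^r$ possibilities for the first $r$ indices and their times. Fix one.

For each $k\le r$, simulate the procedure with an oracle that contains only the first $k-1$ listed keys, and consider its query at the $k$th listed time. On the event in question, this is the actual query at that time. It is a function of those $k-1$ keys. Conditionally on them, it hits the $k$th listed key with probability at most $\exp(-2c_1d)$. Multiply these bounds and sum over the possibilities. ∎

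**An ideal run.** Let $f_t$ be obtained from $f$ by keeping only the first $t$ summands of $P$ and setting $b_{t+1}=0$. Let $f_t^0$ be obtained from $f_t$ by also setting $a_t=0$.

The ideal run has phases $t=1,\dots,T$. In phase $t$, queries that miss key $i_t$ are answered using $f_t^0$. The first query that hits key $i_t$ is answered using $f_t$ and ends the phase. The run stops when phase $T$ ends, when the algorithm stops, or when it would exceed its budgets.

The query points of phases $1,\dots,t$ do not depend on $a_t$. Also $\|q\|\le3R_2\sqrt T$. By Hoeffding's inequality and a union bound, outside an event of probability at most

$$T(Q+1)\exp\big(-d_0/(18R_2^2T)\big)\le1/10,$$

every query of every phase $t$ has $y_{t'}<1$ for all $t'\ge t$.

Near such a query, $b_{t'}=0$ for $t'\ge t$ and the summands of $P$ after the $t$th vanish, so $f=f_t$. If the query misses key $i_t$, then also $\kappa_t=0$ nearby, so $f=f_t^0$. Outside the exceptional event, the ideal and actual runs therefore agree until the ideal run stops. In that case, if $\|W\|_2\le2$, Lemma C.2 shows that the algorithm can succeed only after completing all $T$ phases.

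**Most phases need many samples.** Put $N_0=\lfloor c_1/(60\lambda^2)\rfloor$. Call a phase *cheap* if it is completed with at most $N_0$ samples. We claim that each phase is cheap with probability at most $1/10$.

We may give each phase its own sequence of samples, since this does not change the law of the run. Fix $t$ and condition on $a_1,\dots,a_{t-1}$ and $i_1,\dots,i_{t-1}$, which are independent of $W$. Let $\mathcal A$ be the following event:

> There is a state from which phase $t$ is cheap, within $Q+1$ queries, for at least $\ell/20$ of the possible values of $i_t$.

This event depends only on $W$ and the first $N_0$ samples of phase $t$.

First consider the reference law $\mathbb P_0$, under which these samples have unbiased signs independent of $W$. Fix the samples and a state. Simulate the phase once for each possible label, using the same samples each time. Stop each simulation at the hit, or before it exceeds $N_0$ samples or $Q+1$ queries.

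The answers of $f_t^0$ can be computed from the key oracle, because a factor $\kappa_{t'}$ vanishes near any query that misses its key. The simulations thus form a procedure with at most $\ell(Q+1)$ oracle calls. By Lemma C.3 and (16), it hits at least $\ell/20$ distinct keys with probability at most $\exp(-c_1d\ell/20)$.

There are $2^{nm}\le\exp(c_1d\ell/60)$ states, so

$$\mathbb P_0(\mathcal A)\le\exp(-c_1d\ell/30).$$

The density of the true law with respect to $\mathbb P_0$ is a product of $d\ell N_0$ factors of the form $1+\lambda\sqrt d\,W_{ki}\Xi_{ki}$. Its second moment is

$$(1+\lambda^2)^{d\ell N_0}\le\exp(c_1d\ell/60).$$

By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal A)\le\exp(-c_1d\ell/120)\le1/20$.

The label $i_t$ is independent of the collection formed by $W$, the samples and the run before phase $t$. Outside $\mathcal A$, fewer than $\ell/20$ of its values make the phase cheap, whatever the starting state. This proves the claim.

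**Conclusion.** Suppose that $N<T(N_0+1)/2$. Completing all phases then requires more than $T/2$ cheap ones. By Markov's inequality, this has probability at most $1/5$. So, for every seed,

$$\mathbb P(\text{success and }\|W\|_2\le2)\le\tfrac15+\tfrac1{10}.$$

After averaging over the seed, the hypothesis of the theorem makes this probability at least $\frac23\cdot\frac9{10}$, a contradiction. Therefore

$$
N\ge\frac{T(N_0+1)}2\ge\frac{c_1T}{120\lambda^2}\ge\frac{c\,\sigma^2}{m\,e^3}.
$$

Together with C.1, this proves the theorem. ∎

### C.5 Proof of Proposition 4.2

We return to the notation of Section 3. Let $\bar N$ be a sufficiently large constant multiple of $(nm(2+\sigma)/e)^3$. It bounds $n,m,K,\sigma^2$ and the number of oracle calls in a round. After each call, round every modified array with error at most $\upsilon=\bar N^{-4}$ in norm. The given point $X^0$ need not be stored. Rounding affects the proof of Theorem 3.3 in four places.

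1. *The iterates.* Apply the skipping rule after rounding. Steps then have length at most $2\alpha$, so we replace $\bar\varrho$ by $2\bar\varrho$. Under (5) we have $\eta_k\ge c\alpha$. Rounding $X^{k+1}$ therefore adds at most $C\upsilon\sqrt K$ to the error $E^k$ in A.3, and that proof is otherwise unchanged.

2. *The cache.* Store each new vector $r/\|r\|$ in rounded form, and define $U$ by exact Gram–Schmidt applied to the stored vectors. The new column is within $2\upsilon$ of $r/\|r\|$. The matrix $R^k$ can be recomputed exactly from these vectors, $X^k$, $X^{k-1}$ and the $p$ coin outcomes. Inequality (9), with the new column in place of $r/\|r\|$, acquires an additive term $C\upsilon\sigma^2$. The columns of $Z^k-R^k$ are within $C\upsilon$ of the range of $U^k$, so (10) acquires a term of norm at most $CK\upsilon$.

3. *The averages.* The arrays $V,H,D$ and the batch and test means follow linear recursions with coefficients in $[0,1]$. They differ by at most $C\bar N\upsilon$ from unrounded arrays driven by the same $X^k$, $R^k$, $U$ and samples. Appendix B applies to these unrounded arrays. Items 2 and 3 together add at most $C/\bar N$ to the bound in Proposition 3.2 and to $\mathbb E[\nu^2]$ in the test. Enlarging the constants in $\bar N$ and in the sample sizes absorbs these terms.

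4. *Magnitudes.* Every stored array is bounded by $C$ plus the sum of the norms of the sampled products used in the round. This bound has expectation at most $C\bar N^2$. Abandon the round if an entry exceeds $8C\bar N^2$, which happens with probability at most $1/8$.

Each stored number now takes $\mathcal O(\log\bar N)$ bits. A round is accepted with probability at least $3/8$, so (11) still holds. Run the method with tolerance $e/3$ for at most four rounds. By Markov's inequality, it fails to return an $e$-critical point with probability at most $(5/8)^4+1/9<1/3$. ∎
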